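# On Acceleration Beyond Convexity: The Trade-off Between Gradients and Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGradNorm never evaluates the objective, and it converges at the rate $1/T$ on smooth quasar convex functions. The deterministic methods known to accelerate on this class evaluate the objective in every iteration. We ask what is possible in between, when an algorithm may compute $T$ gradients but only $m\le T$ function values. For $L$-smooth, $\gamma$-quasar convex functions and initial distance $D$, we show that the optimal dimension-free error of deterministic algorithms is
$$\frac{LD^2}{(1+\gamma T)(1+\gamma m)}$$
up to logarithmic factors. First, we give an accelerated method that takes long runs of steps without function values, and then uses logarithmically many values to select one gradient for its momentum update. Second, we prove a matching lower bound for every $T$, $m$ and $\gamma$, in dimension linear in $T$. For star-convex functions and every $a\in[0,1]$, the best rate obtainable with $T^a$ function values is therefore $T^{-1-a}$ up to logarithms.

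## 1 Introduction

Adaptive methods such as AdaGrad (Duchi et al., 2011) choose their step sizes from gradients alone. Liu et al. (2023) studied them on $\mathbb R^d$ and obtained explicit rates of two kinds. On smooth $\gamma$-quasar convex functions, AdaGradNorm and its last iterate variants converge at the rate $O(1/T)$. On smooth convex functions, two accelerated variants converge at the rate $O(1/T^2)$. None of their theorems combines acceleration with quasar convexity.

The function class does not rule out this combination. Hinder et al. (2020) accelerate on it by choosing the momentum parameter with a binary search. However, this search uses function values in every iteration, whereas the algorithms of Liu et al. (2023) use none. This leads to a quantitative question.

*How much acceleration does each function value buy?*

Take $\gamma=1$, and suppose that we have $T$ gradients and $m$ values. Running the better of the two existing kinds of methods gives an error of about $\min\{1/T,1/m^2\}$. This suggests that fewer than $\sqrt T$ values are useless. One might instead hope that a few values are enough, for example to detect when momentum has failed and restart it. We show that both guesses are wrong, and that the error is governed by the product of the two budgets.

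### 1.1 Our Contribution

Let $\mathcal E(T,m)$ be the optimal dimension-free error of deterministic algorithms that use $T$ gradients and $m$ function values. We prove that for all $T\ge1$, $0\le m\le T$ and $\gamma\in(0,1]$,
$$
\frac{c}{\log^4\frac{2(T+1)}{m+1}}\;\le\;\frac{(1+\gamma T)(1+\gamma m)}{LD^2}\,\mathcal E(T,m)\;\le\;C\log(2T), \tag{1}
$$
where $c,C>0$ are universal constants.

The upper bound (Corollary 3.4) comes from a new algorithm. Its main ingredient is an inequality that splits a descent step into two half steps, which allows a binary search to continue inside a single step. The lower bound (Theorem 4.1) comes from an adversary that keeps changing the function values at old query points while preserving the gradients there, and that pays a controlled price each time it must reveal a value.

For fixed $\gamma$, it follows that a deterministic method with the rate $\widetilde O(1/T^2)$ must evaluate the objective on a $1/\mathrm{polylog}(T)$ fraction of its queries. In particular, no deterministic safeguard that checks the objective $T^{0.99}$ times can extend the accelerated guarantees of Liu et al. (2023) to star-convex functions.

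### 1.2 Related Work

**Acceleration beyond convexity.** Quasar convexity was introduced under another name by Hardt et al. (2018). Guminov and Gasnikov (2017) and Nesterov et al. (2021) obtained accelerated iteration bounds using exact low-dimensional minimization. With $Q=LD^2/\epsilon$, Hinder et al. (2020) reach error $\epsilon$ using $\widetilde O(\sqrt Q/\gamma)$ values and gradients, and they prove a deterministic lower bound of $\Omega(\sqrt Q/\gamma)$. This is the closest work to ours, and it corresponds to $m=T$ in (1). Their binary search has been carried over to stochastic and constrained problems (Fu et al., 2023; Martínez-Rubio, 2025).

Wang and Wibisono (2023) asked whether function values are necessary. They showed that the randomized method of Even et al. (2021) accelerates without them, so our restriction to deterministic algorithms is essential. We know of no earlier work that determines the error as a function of both budgets.

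The outer loop of our algorithm is the usual coupling of a descent sequence with a mirror sequence (Auslender and Teboulle, 2006; Allen-Zhu and Orecchia, 2017). Its inner loop resembles the proximal subproblems of Lin et al. (2015). The idea of replacing convexity by a binary search is due to Hinder et al. (2020), who search along a line segment.

**Lower bounds and the role of function values.** For finding stationary points, function values are known to help deterministic algorithms, both on smooth univariate functions (Chewi et al., 2023) and on nonsmooth functions (Jordan et al., 2023). These works compare having no values with having all of them. We borrow from Chewi et al. (2023) the idea of hiding changes of the function between query points. We also use the standard technique of revealing one orthogonal direction per query (Nemirovski and Yudin, 1983; Carmon et al., 2020).

## 2 Preliminaries

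We minimize a differentiable function $F:\mathbb R^d\to\mathbb R$ with a minimizer $x^*$ and minimum $F^*$, starting from a point $x_1$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The symbols $c$, $C$ and $\lesssim$ refer to universal constants. We make three assumptions.

**1. $\gamma$-quasar convexity:** $\langle\nabla F(x),x-x^*\rangle\ge\gamma(F(x)-F^*)$ for all $x$, where $\gamma\in(0,1]$.

**2. $L$-smoothness:** $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$ for all $x,y$.

**3. Initial distance:** $\|x_1-x^*\|\le D$.

The case $\gamma=1$ of Assumption 1 is star-convexity. Assumption 2 gives the two-sided bound
$$|F(y)-F(x)-\langle\nabla F(x),y-x\rangle|\le\tfrac L2\|y-x\|^2.$$
It implies the smoothness conditions of Liu et al. (2023), so our lower bound also holds for their quasar convex classes.

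A **$(T,m)$-algorithm** is a deterministic procedure that makes at most $T$ adaptive queries and then outputs a point. Every query $x\in\mathbb R^d$ returns $\nabla F(x)$. At most $m$ queries, chosen adaptively by the algorithm, also return $F(x)$. The algorithm may know $L,D,\gamma,d,T,m$, and its queries need not lie in the span of past gradients. We define $\mathcal E(T,m)$ as the supremum over $d$ of the smallest worst-case gap $F(\text{output})-F^*$ that such an algorithm can achieve under Assumptions 1–3.

## 3 Acceleration with few function values for $\gamma$-quasar convex and smooth minimization on $\mathbb R^d$

In the algorithm and the proofs of this section we take $L=1$. The general case follows by applying the method to $F/L$.

An accelerated method maintains a mirror point $z$ and updates it by $z\leftarrow z-\eta\nabla F(v)$. The error of this update is proportional to
$$\langle\nabla F(v),v-z\rangle+\tfrac\eta2\|\nabla F(v)\|^2 .$$
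With few function values we can afford few updates, so $\eta$ must be large. A line search toward $z$ makes the first term small, and gradient descent makes the second term small. The difficulty is that each operation can undo the effect of the other. We therefore interleave them, and afterwards search for a point at which the sum is small.

Fix $z\in\mathbb R^d$ and $h\in(0,1/15]$. For $j\ge0$, let
$$\theta_j=2^{-j}h,\qquad a_j=\frac1{7\cdot2^j-5}.$$
A step of level $j$ is a pull toward $z$ followed by a gradient step:
$$P_j(x)=z+e^{-\theta_j}(x-z),\qquad S_j(x)=P_j(x)-2a_j\nabla F(P_j(x)).$$
We measure its progress by the rate
$$R_j(x)=\frac{F(x)-F(P_j(x))+a_j\|\nabla F(P_j(x))\|^2}{\theta_j}.$$

---

**Algorithm 1** Acceleration with few function values

Initialize: $x_1$, an integer $N\ge1$, a power of two $n$, an integer $T_0\ge n$, and $J=\lceil\log_2(5N)\rceil$.

Set $z_0=x_1$. Obtain $w_0$ from $x_1$ by $T_0$ steps $x\leftarrow x-\nabla F(x)$.

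For $k=0$ to $N-1$, with $z=z_k$ and $h=h_k=\big(15+\gamma n(k+1)/3\big)^{-1}$:

1. Set $u_0=w_k$ and $u_{i+1}=S_0(u_i)$ for $0\le i<n$.
2. Set $[l,r]=[0,n]$. While $r-l>1$, replace $[l,r]$ by the half with the smaller decrease $F(u_l)-F(u_r)$. Then set $u=u_l$.
3. For $j=1$ to $J$: if $R_j(S_j(u))<R_j(u)$, set $u\leftarrow S_j(u)$.
4. Set $z_{k+1}=z_k-\frac1{7h}\nabla F(P_J(u))$.
5. Let $w_{k+1}$ be a point of smallest value among $w_k$, $u_n$ and $S_J(u)$.

Output $w_N$.

---

Step 1 needs only gradients. Step 2 finds a step whose decrease is at most the average. This alone is insufficient, because $F$ may be concave along that step. Part (ii) of the next lemma lets us refine the step until this effect is negligible. The two half steps need not end where the full step ends, and the coefficients $a_j$ are chosen to absorb the discrepancy.

**Lemma 3.1.** *Under Assumption 2, the following hold for all $x$ and $j\ge0$.*

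(i) $hR_0(x)\le F(x)-F(S_0(x))$.

(ii) $R_{j+1}(x)+R_{j+1}(S_{j+1}(x))\le2R_j(x)$.

(iii) *For $v=P_j(x)$ and $g=\nabla F(v)$,*
$$\langle g,v-z\rangle+\frac{\|g\|^2}{14h}\le R_j(x)^++\theta_j\|v-z\|^2 .$$

Since the domain is unbounded and most steps are never checked, we also need to keep the iterates from drifting away. Define $\Psi(x)=\|x-x^*\|^2+4(F(x)-F^*)$.

**Lemma 3.2.** *Under Assumptions 1 and 2, $\Psi(S_j(x))\le\max\{\Psi(x),3\|z-x^*\|^2\}$ for all $x$ and $j\ge0$.*

Both lemmas are proved in Appendix A. They lead to the following guarantee.

**Theorem 3.3.** *Under Assumptions 1–3, Algorithm 1 satisfies*
$$F(w_N)-F^*\le LD^2\min\left\{\frac1{1+\gamma T_0},\ \frac{8190}{\gamma^2nN^2}\right\}.$$

*Proof.* Write $e(x)=F(x)-F^*$ and $e_k=e(w_k)$. A gradient step $x'=x-\nabla F(x)$ satisfies $e(x')\le e(x)-\frac12\|\nabla F(x)\|^2$. Together with Assumption 1, this gives
$$\|x'-x^*\|^2+2e(x')\le\|x-x^*\|^2+2e(x)-2\gamma e(x).$$
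We sum over the first $T_0$ steps, and use that $e$ is nonincreasing along them and that $e(x_1)\le D^2/2$. This yields
$$\|w_0-x^*\|^2+2(1+\gamma T_0)e_0\le2D^2. \tag{2}$$
Step 5 ensures $e_{k+1}\le e_k$, so the first bound follows.

Now consider round $k$. Let $u$ be the point produced by Step 3, and put $v=P_J(u)$ and $g=\nabla F(v)$. Parts (i) and (ii) of Lemma 3.1 give
$$R_J(u)\le R_0(u_l)\le\frac{F(u_l)-F(u_{l+1})}{h_k}\le\frac{F(u_0)-F(u_n)}{nh_k}\le\frac{e_k-e_{k+1}}{nh_k}.$$
The last expression is nonnegative, so it also bounds $R_J(u)^+$. Moreover, $F(w_{k+1})\le F(S_J(u))\le F(v)$, and hence $\langle g,v-x^*\rangle\ge\gamma e_{k+1}$. By part (iii),
$$
\begin{aligned}
\|z_{k+1}-x^*\|^2-\|z_k-x^*\|^2
&=\frac2{7h_k}\left[\langle g,v-z_k\rangle+\frac{\|g\|^2}{14h_k}-\langle g,v-x^*\rangle\right]\\
&\le\frac2{7h_k}\left[\frac{e_k-e_{k+1}}{nh_k}-\gamma e_{k+1}\right]+\frac27\,2^{-J}\|v-z_k\|^2 .
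\end{aligned}
$$
Let $A_k=2/(7nh_k^2)$ and $E_k=\|z_k-x^*\|^2+A_ke_k$ for $0\le k\le N$. Since $h_{k+1}^{-1}=h_k^{-1}+\gamma n/3$ and $h_k^{-1}\ge\gamma n/3$, we have $A_{k+1}\le A_k(1+\gamma nh_k)$. Therefore
$$E_{k+1}\le E_k+\frac{2}{35N}\|v-z_k\|^2. \tag{3}$$

Set $B=260D^2$. We show by induction that
$$E_k\le\frac B2\left(1+\frac kN\right),\qquad\Psi(w_k)\le3B.$$
For $k=0$, inequality (2) and $T_0\ge n$ give $\Psi(w_0)\le4D^2$ and
$$A_0e_0\le\frac{450(1+\gamma n)}{7n}D^2\le129D^2,$$
so both claims hold. Suppose they hold for some $k<N$. Then $\|z_k-x^*\|^2\le B$, and Lemma 3.2 gives $\Psi(u)\le3B$ and $\Psi(w_{k+1})\le3B$. Consequently
$$\|v-z_k\|^2\le\|u-z_k\|^2\le(\sqrt3+1)^2B\le8B,$$
and (3) gives $E_{k+1}\le E_k+B/(2N)$. This completes the induction.

Finally, $A_N\ge2\gamma^2nN^2/63$, so $e_N\le B/A_N\le8190D^2/(\gamma^2nN^2)$. ∎

Each round makes $n$ gradient queries in Step 1 and $O(\log(2nN))$ further queries that need values. Fitting $N$ and $n$ to the budgets gives the upper bound in (1). The details are in Appendix A.3.

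**Corollary 3.4.** *For all $T\ge1$ and $0\le m\le T$, there is a $(T,m)$-algorithm whose output $w$ satisfies, under Assumptions 1–3,*
$$F(w)-F^*\le\frac{CLD^2\log(2T)}{(1+\gamma T)(1+\gamma m)}.$$
*The algorithm uses $L$ and $\gamma$, but neither $D$ nor $F^*$.*

## 4 A matching lower bound for deterministic algorithms under $\gamma$-quasar convexity

We now show that no deterministic method can use its function values much more efficiently.

**Theorem 4.1.** *Let $L,D>0$, $\gamma\in(0,1]$, $T\ge1$, $0\le m\le T$ and $d\ge5(T+1)$. For every $(T,m)$-algorithm there is a function $F\in C^\infty(\mathbb R^d)$ satisfying Assumptions 1–3, with $F^*=0$, such that*
$$F(x)-F^*\ge\frac{c\,LD^2}{(1+\gamma T)(1+\gamma m)\log^4\frac{2(T+1)}{m+1}}$$
*at the output and at every queried point.*

We outline the construction here and give the proof in Appendix B.

Place the minimizer at the origin and write $\mathcal Df(x)=\langle\nabla f(x),x\rangle$. Assumption 1 then reads $\mathcal DF\ge\gamma F$. We build a function $f$ with $|f|\lesssim1/\gamma$ whose radial slope $\mathcal Df$ is nonnegative everywhere and is at least a constant wherever the algorithm looks. One more coordinate, which the algorithm never discovers, lets us lift all the queried values to order $1/\gamma$.

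The queries are divided into $M=2m+1$ phases of $n\approx(T+1)/(m+1)$ queries, and values are revealed only at the ends of phases. Within a phase, the adversary answers a query by adding narrow smooth steps near it. These steps provide the required slope and have zero gradient at all earlier queries. They do change the values at earlier queries of the same phase, but those values have not been revealed. Arranging the steps in a binary tree of depth $K=\log_2(2n)$ keeps their total height at $O(K\lambda)$ and their Hessian at $O(K/\lambda)$, where $\lambda$ is a small parameter.

A revealed value forces the adversary to freeze the phase and continue in new coordinates. The main difficulty is that the joints between phases can contribute negative radial slope, and there are $M$ of them. We design the contribution $B_i$ of phase $i$ so that
$$\mathcal DB_i\ge\tfrac12(\pi_{i+1}-\pi_i),$$
where $\pi_i\in[0,1]$ is a bump function of the coordinate that opens phase $i$. These bounds telescope, so the negative slopes do not accumulate.

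The heights of the phases do accumulate, which forces $\lambda\approx K^{-2}(1+\gamma M)^{-1}$. Up to powers of $K$, the smoothness constant is then $1+\gamma m$ when $\gamma T\ge1$, the squared distance to the minimizer is $T$, and the gap is $1/\gamma$. Rescaling gives the theorem.

**Remark 4.2.** The proof also covers a stronger oracle, for which each of the $m$ value queries returns $F$ at all points queried so far. Thus the obstacle is the number of times that the algorithm can react to function values.

Together, Corollary 3.4 and Theorem 4.1 prove (1). In particular, every exponent between those of gradient descent and accelerated gradient descent is optimal for some budget.

**Corollary 4.3.** *For fixed $\gamma\in(0,1]$ and $a\in[0,1]$, we have $\mathcal E(T,\lfloor T^a\rfloor)=\widetilde\Theta(LD^2\,T^{-1-a})$.*

## 5 Conclusion and Future Work

We determined, up to logarithmic factors, how gradients and function values trade against each other in deterministic smooth quasar convex minimization. The logarithmic gap in (1) remains open. Algorithm 1 also needs $L$ and $\gamma$, and it would be useful to obtain the same trade-off with AdaGradNorm-type step sizes. Finally, one can ask the corresponding questions for inexact function values and for a limited supply of random bits.

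## A Missing proofs from Section 3

### A.1 Proof of Lemma 3.1

(i) Since $a_0=1/2$, smoothness gives $F(S_0(x))\le F(P_0(x))-a_0\|\nabla F(P_0(x))\|^2$, which is the claim.

(ii) Let $a=a_{j+1}\le1/9$, and define
$$y=P_j(x),\qquad y_1=P_{j+1}(x),\qquad x'=S_{j+1}(x),\qquad y_2=P_{j+1}(x').$$
Let $g,g_1,g_2$ be the gradients at $y,y_1,y_2$. The map $P_{j+1}$ is a contraction and $y=P_{j+1}(y_1)$, so $\|y-y_2\|\le\|y_1-x'\|=2a\|g_1\|$. Smoothness gives
$$
\begin{aligned}
F(x')-F(y_1)&\le-(2a-2a^2)\|g_1\|^2,\\
F(y)-F(y_2)&\le2a\|g\|\|g_1\|+2a^2\|g_1\|^2,\\
\|g_2\|&\le\|g\|+2a\|g_1\|.
\end{aligned}
$$
Substituting these bounds and then maximizing over $\|g_1\|$, we obtain
$$
\begin{aligned}
&\theta_{j+1}\big(R_{j+1}(x)+R_{j+1}(x')\big)\\
&\quad\le F(x)-F(y)+a\Big[\|g\|^2+2(1+2a)\|g\|\|g_1\|-(1-4a-4a^2)\|g_1\|^2\Big]\\
&\quad\le F(x)-F(y)+\frac{2a}{1-4a-4a^2}\|g\|^2 .
\end{aligned}
$$
The last coefficient is at most $2a/(1-5a)=a_j$. Thus the right side is at most $\theta_jR_j(x)=2\theta_{j+1}R_j(x)$.

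(iii) We have $x-v=q(v-z)$ with $q=e^{\theta_j}-1\in[\theta_j,2\theta_j]$. The lower smoothness bound at $v$ gives
$$\theta_jR_j(x)\ge q\langle g,v-z\rangle-\tfrac{q^2}2\|v-z\|^2+a_j\|g\|^2.$$
Divide by $q$, and use $\theta_j/q\le1$, $q/2\le\theta_j$ and $a_j/q\ge a_j/(2\theta_j)\ge1/(14h)$. ∎

### A.2 Proof of Lemma 3.2

Let $\mu=1-e^{-\theta_j}\le2^{-j}h$, $y=P_j(x)=(1-\mu)x+\mu z$, $g=\nabla F(y)$ and $\eta=2a_j\le1$. Since $\langle g,y-x^*\rangle\ge0$,
$$\|S_j(x)-x^*\|^2\le(1-\mu)\|x-x^*\|^2+\mu\|z-x^*\|^2-\mu(1-\mu)\|x-z\|^2+\eta\|g\|^2 .$$
Smoothness and Young's inequality give
$$F(S_j(x))\le F(y)-\frac\eta2\|g\|^2\le F(x)-\frac\eta4\|g\|^2+\left(\frac1\eta+\frac12\right)\mu^2\|x-z\|^2 .$$
Moreover, $4(1/\eta+1/2)\mu\le14\cdot2^j\mu\le14h\le1-\mu$. Adding four times the second display to the first, we get
$$\Psi(S_j(x))\le\Psi(x)-\mu\|x-x^*\|^2+\mu\|z-x^*\|^2.$$
Smoothness also gives $\Psi(x)\le3\|x-x^*\|^2$. The right side is therefore at most the convex combination $(1-\frac\mu3)\Psi(x)+\frac\mu3\cdot3\|z-x^*\|^2$. ∎

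### A.3 Proof of Corollary 3.4

Let $\ell=13+3\log_2T$, $T_0=\lfloor T/2\rfloor$ and $N=\lfloor m/(4\ell)\rfloor$. If $N=0$, output $w_0$. Otherwise, run Algorithm 1 with $n$ equal to the largest power of two not exceeding $T/(4N)$. Then $1\le n\le T_0$.

In each round, Step 2 makes $2+\log_2n$ queries. Each pass of Step 3 makes three, at $P_j(u)$, $S_j(u)$ and $P_j(S_j(u))$. Step 4 needs no new query and Step 5 needs one. These are the only queries that use values, and their number is at most $3+\log_2n+3J\le\ell$. Overall we use at most $m/4$ values and at most $T/2+T/4+m/4\le T$ queries.

By (2) and monotonicity, the error is always at most $2LD^2/(1+\gamma T)$. This proves the claim if $N=0$ or $\gamma m\le1$, since then $1+\gamma m\le1+4\ell$. In the remaining case, we have
$$N\ge\frac m{8\ell},\qquad nN\ge\frac T8,\qquad 4\gamma^2mT\ge(1+\gamma m)(1+\gamma T),$$
and the claim follows from the second bound of Theorem 3.3. ∎

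## B Missing proofs from Section 4

### B.1 Building blocks

Recall that $\mathcal Df(x)=\langle\nabla f(x),x\rangle$. This operator obeys the product rule, and we write $\mathcal D^2f=\mathcal D(\mathcal Df)$. A dot denotes the derivative of a function of one variable. Primes are labels and never denote derivatives.

Fix a nondecreasing $C^\infty$ function $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$b(r)=\omega(r+1)-\omega(r),\qquad\alpha(r)=\omega(r+2)-\omega(r-1),\qquad\beta(r)=\omega(-r-3).$$
All three take values in $[0,1]$, and they have the following properties.

- The bump $b$ vanishes outside $(-1,1)$. It satisfies $b(0)=1$, $r\dot b(r)\le0$, $\int b=1$ and $\sum_{j\in\mathbb Z}b(r-j)=1$.
- The cutoff $\alpha$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.
- The cutoff $\beta$ equals $1$ for $r\le-4$ and vanishes for $r\ge-3$.

For a parameter $\lambda\in(0,10^{-3}]$ and a depth $k$, put
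$$\rho_k=2^{k/2},\qquad\delta_k=\lambda2^{-k},\qquad b_j(r)=b(r/\delta_k-j),\qquad\psi(r)=2r\,b_0(r).$$
The depth in $b_j$ and $\psi$ will be clear from context. Note that $\delta_k\rho_k^2=\lambda$.

Every coordinate $y$ will have a scale $\rho>0$. Its logarithmic coordinate is $\tau=\log(y/\rho)$ for $y>0$ and $\tau=-\infty$ for $y\le0$. If $\varphi\in C^\infty(\mathbb R)$ is constant on $(-\infty,-6]$, then $\varphi(\tau)$ is a $C^\infty$ function of $y\in\mathbb R$, and
$$
\mathcal D[\varphi(\tau)]=\dot\varphi(\tau),\qquad|\partial_y\varphi(\tau)|\lesssim\frac{|\dot\varphi(\tau)|}\rho,\qquad|\partial_y^2\varphi(\tau)|\lesssim\frac{|\dot\varphi(\tau)|+|\ddot\varphi(\tau)|}{\rho^2}. \tag{4}
$$
All functions of $\tau$ in the construction are of this kind.

**Seals.** Let $y$ have scale at least $\rho_k$, and let $U$ be a function of other coordinates. The seal of depth $k$ is
$$\Sigma[U]=\psi(\tau)\,U+\Lambda\int_0^\tau(r/\delta_k)^2\,\alpha(r/\delta_k)\,dr,$$
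where $\Lambda$ is a universal constant fixed in Lemma B.2.

**Blocks.** A sequence $x_1,x_2,\dots$ is *admissible for $p$* if each $x_t$ agrees with $p$ in all coordinates of index at least $t$. Let $p_0$ be the empty vector and $p_k=(p_{k-1},\rho_k,p_{k-1})\in\mathbb R^{2^k-1}$. By induction, $\|p_k\|^2=k2^k$.

A block of depth $k$ takes a sequence of $2^k-1$ points that is admissible for $p_k$. It returns functions $f_1,\dots,f_{2^k-1}$ and a function $U$ called its *mask*. The mask records where the radial slope of $\sum_tf_t$ may be too small. The block of depth $0$ returns no functions and the mask $U=1$. For $k\ge1$, set $n=2^{k-1}$. We first define the second half of the block, which we call a gate.

**Gates.** A gate of depth $k$ has variables $(y,x'')\in\mathbb R\times\mathbb R^{n-1}$, where $y$ has scale $\rho_k$. Its input is a sequence $(y_t,x''_t)_{1\le t<n}$ in which the $y_t$ are arbitrary and $(x''_t)$ is admissible for $p_{k-1}$. Let $f''_t$ and $U''$ be returned by the block of depth $k-1$ on $(x''_t)$. Let $\tau_t$ be the logarithmic coordinate of $y_t$, and define
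$$I_t=\{j\in\mathbb Z\setminus\{0\}:\ j\delta_k\ge-5,\ |\tau_t/\delta_k-j|<1\}\setminus(I_1\cup\dots\cup I_{t-1}).$$
Then $|I_t|\le2$, and $b_j(\tau_s)=0$ whenever $j\in I_t$ and $s<t$.

Next, split $[-3,-2]$ into $2n$ equal intervals. Take the first $n$ of them whose interiors contain none of $\tau_1,\dots,\tau_{t-1}$. If $l_1,\dots,l_n$ are their left endpoints, set
$$\chi_t(r)=1-\frac1n\sum_{i=1}^n\omega\big(2n(r-l_i)\big).$$
This cutoff takes values in $[0,1]$, equals $1$ for $r\le-3$, and vanishes for $r\ge-2$. It satisfies $|\dot\chi_t|\lesssim1$, $|\ddot\chi_t|\lesssim2^k$, and $\dot\chi_t(\tau_s)=0$ for $s<t$.

With $S=\sum_t\sum_{j\in I_t}b_j$, the gate returns
$$
\begin{aligned}
\phi_t&=\sum_{j\in I_t}\int_0^\tau b_j(r)\,dr+\chi_t(\tau)f''_t(x'')\qquad(1\le t<n),\\
U&=(1-\beta(\tau))\big(1-b_0(\tau)-S(\tau)\big)+\beta(\tau)U''(x'').
\end{aligned} \tag{5}
$$

We can now define the block of depth $k$. Write $x=(x',y,x'')\in\mathbb R^{n-1}\times\mathbb R\times\mathbb R^{n-1}$. Admissibility implies that $x_1,\dots,x_n$ all have $\tau=0$. Apply the block of depth $k-1$ to the $x'$ parts of $x_1,\dots,x_{n-1}$, obtaining $f'_t$ and $U'$. Apply the gate to the $(y,x'')$ parts of $x_{n+1},\dots,x_{2n-1}$. The block returns the mask $U$ of the gate and the functions
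$$
f_t=\alpha(\tau)f'_t(x'),\qquad f_n=\Sigma[U'],\qquad f_{n+t}=\phi_t\qquad(1\le t<n), \tag{6}
$$
where the seal has depth $k$ and uses the coordinate $y$.

### B.2 Technical lemmas

The masks do not depend on $\Lambda$, so we bound them first.

**Lemma B.1.** *The mask of a gate or block of depth $k\ge1$ satisfies $0\le U\le1-b_0(\tau)$ and vanishes at all input points. For a universal constant $C_0$ and $i=1,2$,*
$$|\mathcal D^iU|\le C_0\,\delta_k^{-i},\qquad\|\nabla^iU\|\le C_0\,(\delta_k\rho_k)^{-i}. \tag{7}$$

*Proof.* We use induction on $k$. The range of $U$ follows from $0\le U''\le1$, $b_0+S\le1$ and $\beta b_0=0$. In particular, $U=0$ when $\tau=0$, which covers the first $n$ inputs of a block.

At an input of the gate we have $U''=0$. If $\tau_t\le-4$, then $\beta(\tau_t)=1$. Otherwise, every $j\ne0$ with $b_j(\tau_t)\ne0$ belongs to $I_1\cup\dots\cup I_t$, so $b_0(\tau_t)+S(\tau_t)=1$. In both cases $U=0$.

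At any point, at most two of the $b_j$ have a nonzero value or derivative. Thus (4) and (5) give
$$
\begin{aligned}
|\mathcal DU|&\le|\mathcal DU''|+C\delta_k^{-1},\\
|\mathcal D^2U|&\le|\mathcal D^2U''|+C|\mathcal DU''|+C\delta_k^{-2},\\
\|\nabla U\|&\le\|\nabla U''\|+C(\delta_k\rho_k)^{-1},\\
\|\nabla^2U\|&\le\|\nabla^2U''\|+C\rho_k^{-1}\|\nabla U''\|+C(\delta_k\rho_k)^{-2}.
\end{aligned}
$$
Both $\delta_k^{-1}=2^k/\lambda$ and $(\delta_k\rho_k)^{-1}=2^{k/2}/\lambda$ grow geometrically. Summing the four recursions in the order listed proves (7). ∎

**Lemma B.2.** *There is a universal $\Lambda$ for which the following hold whenever $0\le U\le1$ satisfies (7).*

(i) *$\Sigma[U]$ and $\nabla\Sigma[U]$ vanish at every point with $\tau=0$ and $U=0$.*

(ii) $|\Sigma[U]|\lesssim\delta_k$, $\ \|\nabla\Sigma[U]\|\lesssim1/\rho_k$, $\ \|\nabla^2\Sigma[U]\|\lesssim1/\lambda$.

(iii) $\mathcal D\Sigma[U]\ge b_0(\tau)U$.

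The lemma applies to every mask of depth at most $k$, because the bounds in (7) increase with $k$.

*Proof.* Part (i) follows from $\psi(0)=0$ and the vanishing of the integrand at $r=0$. Part (ii) follows from (4), (7), $\delta_k\rho_k^2=\lambda$, and the bounds $|\psi|\le2\delta_k$, $|\dot\psi|\lesssim1$, $|\ddot\psi|\lesssim1/\delta_k$. The integral term obeys the same three bounds up to constants.

For (iii), put $r=\tau/\delta_k$. If $|r|\ge1$, then $\psi$, $\dot\psi$ and $b_0$ vanish at $\tau$, and the integral term has a nonnegative derivative. If $|r|<1$, then
$$\mathcal D\Sigma[U]=\dot\psi(\tau)U+\psi(\tau)\mathcal DU+\Lambda r^2.$$
Since $b(0)=1$ and $\dot b(0)=0$, we have $\dot\psi(\tau)=2b(r)+2r\dot b(r)\ge2-Cr^2$. The function $s\mapsto U(e^sx)$ is nonnegative on $\mathbb R$, and its second derivative is at most $C_0/\delta_k^2$. Hence $|\mathcal DU|\le\sqrt{2C_0U}/\delta_k$, and
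$$|\psi(\tau)\mathcal DU|\le2|r|\sqrt{2C_0U}\le U+2C_0r^2.$$
With $\Lambda=C+2C_0$ we obtain $\mathcal D\Sigma[U]\ge U\ge b_0(\tau)U$. ∎

The next lemma shows that the construction can be carried out online without changing past gradients.

**Lemma B.3.** *In a block, $f_t$ is determined by $x_1,\dots,x_t$, and*
$$\nabla f_t(x_s)=0\quad(s<t),\qquad\partial_if_t(x_s)=0\quad(i>s).$$
*The functions $\phi_t$ of a gate have the same properties, with $i$ indexing the coordinates of $x''$. In addition, $\phi_t$ and $\nabla\phi_t$ vanish whenever $\tau=0$.*

*Proof.* We use induction on the depth. The claim about which inputs determine $f_t$ and $\phi_t$ is immediate from the definitions.

For a gate, the gradient claims follow from (5), the induction hypothesis, and the identities $b_j(\tau_s)=\dot\chi_t(\tau_s)=0$ for $s<t$ and $j\in I_t$. The last claim holds because $b_j(0)=0$ for $j\ne0$ and $\chi_t$ vanishes near $0$.

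For a block, consider the three kinds of functions in (6).

- Let $t<n$. If $s<n$, then $f_t=f'_t$ near $x_s$, and the induction hypothesis applies. If $s\ge n$, then $f_t$ does not depend on any coordinate $i>s$.
- Let $t=n$. If $s<n$, then $\tau=0$ and $U'=0$ at $x_s$, so Lemma B.2(i) applies. If $s\ge n$, then $f_n$ does not depend on any coordinate $i>s$.
- Let $t>n$. If $s\le n$, then $\tau=0$ at $x_s$, so $\nabla f_t(x_s)=0$. If $s>n$, the claims are those for the gate. ∎

**Lemma B.4.** *Suppose $k\lambda\le1$. There are numbers $H_k\lesssim k\lambda$ and $V_k\lesssim k^2\lambda$, independent of the inputs, such that every block of depth $k$ satisfies, at every point,*
$$\sum_t|f_t|\le H_k,\qquad\sum_t\|\nabla f_t\|\lesssim1,\qquad\sum_t\|\nabla^2f_t\|\lesssim\frac k\lambda, \tag{8}$$
$$\sum_t(\mathcal Df_t)^-\le V_k,\qquad\sum_t\mathcal Df_t\ge1-U-V_k. \tag{9}$$
*Every gate of depth $k$ satisfies (8) with $\phi_t$ in place of $f_t$, and*
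$$\sum_t\mathcal D\phi_t\ge1-b_0(\tau)-U-V_k\mathbf 1\{\tau<-2\}. \tag{10}$$

*Proof.* Let $H_k,G_k,L_k$ be the suprema of the three sums in (8), over all points and all blocks and gates of depth $k$. They vanish for $k=0$.

There are at most $2n$ integral terms in (5), each of absolute value at most $\delta_k$. By (4), these terms together contribute $O(\lambda)$, $O(1/\rho_k)$ and $O(1/\lambda)$ to the three sums. By Lemma B.2, so does the seal.

The terms $\alpha f'_t$ vanish with all their derivatives for $\tau\le-2$, and the terms $\chi_tf''_t$ do so for $\tau\ge-2$. Thus only one of the two smaller blocks contributes at any point. The cutoffs lie in $[0,1]$, and their first and second derivatives in $y$ are $O(1/\rho_k)$ and $O(2^k/\rho_k^2)=O(1)$. Therefore
$$
\begin{aligned}
H_k&\le H_{k-1}+C\lambda,\\
G_k&\le G_{k-1}+C(1+H_{k-1})/\rho_k,\\
L_k&\le L_{k-1}+C(G_{k-1}+H_{k-1}+1/\lambda).
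\end{aligned}
$$
Summing these recursions in order proves (8).

Set $V_0=0$ and $V_k=V_{k-1}+CH_{k-1}$, where $C$ bounds $|\dot\alpha|$ and every $|\dot\chi_t|$. Then $V_k\lesssim k^2\lambda$. Inequality (9) holds at depth $0$, and we assume it at depth $k-1$. In a gate,
$$\mathcal D\phi_t=\sum_{j\in I_t}b_j+\chi_t\,\mathcal Df''_t+\dot\chi_tf''_t,\qquad1-b_0-U=(1-\beta)S+\beta(1-U'').$$
The first identity gives
$$\sum_t(\mathcal D\phi_t)^-\le V_k\mathbf 1\{\tau<-2\},\qquad\sum_t\mathcal D\phi_t\ge S-V_k\mathbf 1\{\tau<-2\}.$$
This proves (10) for $\tau\ge-3$, where $\beta=0$. For $\tau<-3$, all $\chi_t$ equal $1$, so $\sum_t\mathcal D\phi_t\ge S+1-U''-V_{k-1}$. This also implies (10).

In a block, the induction hypothesis and Lemma B.2(iii) give $\sum_{t\le n}(\mathcal Df_t)^-\le V_k\mathbf 1\{\tau>-2\}$. Since $\alpha\ge b_0$, they also give
$$\sum_{t\le n}\mathcal Df_t\ge\alpha(1-U')+b_0U'-V_k\mathbf 1\{\tau>-2\}\ge b_0-V_k\mathbf 1\{\tau>-2\}.$$
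Adding the bounds for the gate proves (9). ∎

### B.3 Joining the phases

Fix integers $M,K\ge1$ and let $n=2^{K-1}$. We work in $\mathbb R^{Mn+1}$ with coordinates
$$(y_1,x^1,\ y_2,x^2,\ \dots,\ y_M,x^M,\ y_{M+1}),\qquad x^i\in\mathbb R^{n-1}.$$
The coordinates $y_1,\dots,y_M$ have scale $\rho_K$, and $y_{M+1}$ has scale $\rho_*=\sqrt M\rho_K$. From now on, $\tau_i$ denotes the logarithmic coordinate of $y_i$. Let
$$p=(\rho_K,p_{K-1},\dots,\rho_K,p_{K-1},\rho_*),\qquad\text{so that}\qquad\|p\|^2=Mn(K+3).$$
Phase $i$ consists of the indices $(i-1)n+1,\dots,in$.

**Lemma B.5.** *To every sequence $\bar x_1,\dots,\bar x_{Mn}$ that is admissible for $p$, one can assign a function $\bar F\in C^\infty(\mathbb R^{Mn+1})$ with the following properties.*

(i) *$\bar F\ge0=\bar F(0)$ and $\mathcal D\bar F\ge\gamma\bar F$ everywhere.*

(ii) *$\|\nabla^2\bar F\|\le\bar L:=C\big(K^3(1+\gamma M)+\frac1{\gamma Mn}\big)$ everywhere.*

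(iii) *$\bar F(\bar x_t)\ge1/(1000\gamma)$ for all $t$.*

(iv) *$\nabla\bar F(\bar x_t)$ is determined by $\bar x_1,\dots,\bar x_t$ and is supported on the first $t$ coordinates.*

(v) *If $t$ belongs to phase $i$, then $\bar F(\bar x_t)$ is determined by $\bar x_1,\dots,\bar x_{in}$.*

*Proof.* Set
$$\lambda=\frac{c_0}{K^2(1+\gamma M)},\qquad A=\frac1{500\gamma},$$
where $c_0\le10^{-3}$ is a small universal constant. All gates, seals and bumps below have depth $K$.

*Construction.* The first point of phase $i$ has $\tau_i=0$. The $(y_i,x^i)$ parts of the other $n-1$ points form a valid input for a gate. Let $\phi^i$ be the sum of the functions returned by this gate, and let $U^i$ be its mask. Put $\phi^0=0$ and $U^0=1$. Define
$$\zeta(r)=\int_0^r\big(\alpha(s/2)-b_0(s)\big)\,ds,\qquad\nu=V_K+\|\dot\alpha\|_\infty H_K\lesssim K^2\lambda,$$
$$B_i=\alpha(\tau_{i+1})\phi^i+\Sigma[U^i]+\nu\,\zeta(\tau_{i+1}),\qquad f=\sum_{i=0}^MB_i,$$
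where the seal in $B_i$ uses the coordinate $y_{i+1}$.

By (4) and Lemmas B.2 and B.4, we have $|B_i|\lesssim K^2\lambda$, $\|\nabla B_i\|\lesssim1$ and $\|\nabla^2B_i\|\lesssim K/\lambda$. The function $B_i$ depends only on $(y_i,x^i,y_{i+1})$, so terms whose indices have the same parity use disjoint variables. Hence
$$|f|\lesssim MK^2\lambda,\qquad\|\nabla f\|\lesssim\sqrt M,\qquad\|\nabla^2f\|\lesssim K/\lambda. \tag{11}$$
Choose $c_0$ so small that $|f|\le A/2$ and $V_K\le1/2$. Writing $y=y_{M+1}$ and $\tau=\tau_{M+1}$, define
$$\bar F=\omega(\tau+2)(A+f)+\frac14\left(\frac{y^2}{\rho_*^2}-\psi(\tau)\right).$$

*The radial slope of $f$.* Let $\pi_i=b_0(\tau_i)$ for $i\ge1$, and let $\pi_0=0$. Fix $1\le i\le M$ and put $X=\mathbf 1\{\tau_i<-2\}$. Lemma B.1 gives $1-\pi_i-U^i\ge0$. Since $\alpha(\tau_{i+1})\ge\pi_{i+1}$, inequality (10) yields
$$\alpha(\tau_{i+1})\mathcal D\phi^i\ge\pi_{i+1}\big(1-\pi_i-U^i-V_KX\big)-\big(\alpha(\tau_{i+1})-\pi_{i+1}\big)V_K.$$
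We have $\dot\zeta\ge\alpha-b_0\ge0$, and $\dot\zeta=1$ wherever $\dot\alpha\ne0$. Thus
$$\nu\,\dot\zeta(\tau_{i+1})\ge\big(\alpha(\tau_{i+1})-\pi_{i+1}\big)V_K+|\dot\alpha(\tau_{i+1})\phi^i|.$$
Lemma B.2 gives $\mathcal D\Sigma[U^i]\ge\pi_{i+1}U^i$. Adding these three bounds and using $X\le1-\pi_i$, we obtain
$$\mathcal DB_i\ge\pi_{i+1}(1-\pi_i-V_KX)\ge\tfrac12\pi_{i+1}(1-\pi_i)\ge\tfrac12(\pi_{i+1}-\pi_i).$$
The final bound also holds for $i=0$, since $\mathcal DB_0\ge\pi_1$. Summing over $i$ gives
$$\mathcal Df\ge\tfrac12b_0(\tau). \tag{12}$$

*Proof of (i).* We have $A+f\ge A/2\ge10^{-3}\ge|\psi|/4$, and $\omega(\tau+2)=1$ on the supports of $\psi$ and $b_0$. Hence $\bar F\ge y^2/(4\rho_*^2)\ge0$. At the origin $\tau=-\infty$, so $\bar F(0)=0$.

Since $r\dot b(r)\le0$, we have $\dot\psi\le2b_0$. Together with $\dot\omega\ge0$ and (12), this gives
$$\mathcal D\bar F\ge\frac12b_0(\tau)+\frac{y^2}{2\rho_*^2}-\frac14\dot\psi(\tau)\ge\frac{y^2}{2\rho_*^2}.$$
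On the other hand,
$$\gamma\bar F\le\frac{y^2}{4\rho_*^2}+\left(2\gamma A+\frac{\delta_K}2\right)\mathbf 1\{\tau\ge-2\}.$$
Here $2\gamma A+\delta_K/2\le0.0045<e^{-4}/4$, and $y^2/\rho_*^2\ge e^{-4}$ when $\tau\ge-2$. Therefore $\gamma\bar F\le y^2/(2\rho_*^2)\le\mathcal D\bar F$.

*Proof of (ii).* By (4) and (11),
$$\|\nabla^2\bar F\|\lesssim\frac K\lambda+\frac{\sqrt M}{\rho_*}+\frac A{\rho_*^2}.$$
Substituting $\lambda$, $A$ and $\rho_*^2=2Mn$ gives the claim.

*Proof of (iii)–(v).* Let $t$ belong to phase $i$. At $\bar x_t$ we have $\tau_j=0$ for all $j>i$, and in particular $\tau=0$. Since $\psi(0)=0$ and $\dot\psi(0)=2$,
$$\bar F(\bar x_t)=A+\tfrac14+f(\bar x_t)\ge A/2,\qquad\nabla\bar F(\bar x_t)=\nabla f(\bar x_t).$$
This proves (iii).

By Lemmas B.1 and B.3, at $\bar x_t$ we have $U^j=0$ for $j\ge i$, and $\phi^j$ and $\nabla\phi^j$ vanish for $j>i$. Also $\zeta(0)=\dot\zeta(0)=0$. Lemma B.2(i) now shows that $f$ has the same value and gradient at $\bar x_t$ as
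$$\sum_{j<i}B_j+\phi^i.$$
This function is determined by the first $i$ phases, which proves (v).

The sum over $j<i$ is determined by the first $i-1$ phases, and it involves only coordinates of index at most $(i-1)n+1\le t$. By Lemma B.3, $\nabla\phi^i(\bar x_t)$ is determined by the points up to $\bar x_t$ and is supported on the first $t$ coordinates. This proves (iv). ∎

### B.4 Proof of Theorem 4.1

Translate the starting point to the origin. We may assume that the algorithm respects its budgets whatever answers it receives, and we treat its output as one more query.

Let $M=2m+1$, and let $n=2^{K-1}$ be the smallest power of two that is at least $(T+1)/(m+1)$. Then
$$T+1+m(n-1)\le Mn<4(T+1),\qquad K\lesssim\log\frac{2(T+1)}{m+1}. \tag{13}$$
We record the queries in a list $\xi_1,\dots,\xi_{Mn}$. Whenever the algorithm asks for a value, we repeat the current point in the list until the end of the current phase, and only then reveal the value. After the output, we repeat it until the list is full. By (13), the list is long enough. It contains at most $T+1$ distinct points.

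When $\xi_t$ is recorded, choose a unit vector $o_t\in\mathbb R^d$ orthogonal to $o_1,\dots,o_{t-1}$ and to $\xi_1,\dots,\xi_t$. At the end, choose a unit vector $o_{Mn+1}$ orthogonal to all earlier vectors and all points in the list. These choices are possible because $d\ge5(T+1)\ge(T+1)+(Mn+1)$. Let $O$ be the matrix with columns $o_1,\dots,o_{Mn+1}$, and set
$$\bar x_t=p+\frac{\|p\|}DO^\top\xi_t.$$
This sequence is admissible for $p$, and $\bar x_t$ can be computed from $\xi_t$ and $o_1,\dots,o_{t-1}$. Let $\bar F$ be the function assigned to it by Lemma B.5, and define
$$F(x)=\frac{LD^2}{\bar L\|p\|^2}\,\bar F\!\left(p+\frac{\|p\|}DO^\top x\right).$$

By Lemma B.5(iv), the gradient $\nabla F(\xi_t)$ is determined as soon as $o_t$ is chosen. By part (v), the values at all recorded points are determined at the end of each phase. We can therefore answer the algorithm online, and every answer agrees with the final function $F$. This remains true for the stronger oracle of Remark 4.2. Since the algorithm is deterministic, it makes the same queries and returns the same output when it is run on $F$.

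By parts (i) and (ii), $F$ is $L$-smooth and $\gamma$-quasar convex with respect to the minimizer $x^*=-DOp/\|p\|$. We have $\|x^*\|=D$ and $F^*=0$. By part (iii), every point in the list satisfies
$$F(\xi_t)\ge\frac{LD^2}{1000\,\gamma\bar L\|p\|^2}.$$
Finally, $\|p\|^2=Mn(K+3)$, $Mn<8T$ and $1+\gamma M\le2(1+\gamma m)$. Thus
$$\gamma\bar L\|p\|^2\lesssim K^4\big(1+\gamma Mn(1+\gamma M)\big)\lesssim K^4(1+\gamma T)(1+\gamma m).$$
The bound on $K$ in (13) completes the proof. ∎
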